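# The Price of Splitting a Function into a Hessian-Lipschitz Part and a Smooth Convex Part

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cubic Regularized ADMM (CR-ADMM) escapes the saddle points of an objective given as $f+g$, where $f$ has a Lipschitz Hessian and $g$ is convex with a small smoothness constant. We ask which objectives can be written this way, and at what cost. Let the Hessian of $h:\mathbb R^n\to\mathbb R$ have a concave modulus of continuity $\omega$, possibly with a jump at zero. Gaussian smoothing gives an $O(\omega(R))$-smooth $g$ and an $O(\omega(\sigma)/\sigma)$-Hessian Lipschitz $f$, where $\sigma=R/\sqrt n$. We prove that this trade-off is worst-case optimal among all splittings, up to universal constants, for every $\omega$, $n$ and $R$. In particular, separating the Lipschitz part of a Hessian from its jumps costs a factor $\Theta(n^{1/4})$. The trade-off survives uniform approximation of the objective. It also holds for every higher derivative, whereas no dimension factor arises for gradients. Finally, we give strict saddle objectives on which CR-ADMM with the best admissible splitting takes $\Theta(n^{1/4})$ iterations, although the unsplit problem can be solved in a dimension-free number of steps.**

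## I. Introduction

Second-order methods for non-convex optimization, such as cubic regularization [11], are usually analyzed for objectives with a Lipschitz Hessian. Many objectives narrowly miss this assumption. The Hessian may be only Hölder continuous, or it may have small jumps, as with a lightly weighted Huber penalty. Shi and Eryilmaz [13] address problems of the form

$$\min_{x\in\mathbb R^n} h(x)=f(x)+g(x),\tag{1}$$

where $f$ is $\rho$-Hessian Lipschitz and $g$ is convex and $L$-smooth. Their method, CR-ADMM, takes cubic steps on $f$ and proximal steps on $g$. Its guarantee requires $2L<\zeta$, where $\zeta$ measures the negative curvature at the saddle points, and its rate deteriorates as $\rho$ grows. They observe that the user has some freedom in choosing $f$ and $g$.

This freedom raises a question about $h$ alone. If (1) holds, then wherever the Hessians exist,

$$\|\nabla^2h(x)-\nabla^2h(y)\|\le L+\rho\|x-y\|.\tag{2}$$

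*Does (2) conversely give a splitting with comparable constants? More generally, what is the best splitting that a modulus of continuity of the Hessian guarantees?*

The obvious approach is to smooth $h$ by convolution, which loses a power of the dimension. For gradients this loss can be removed by nonlinear constructions. We show that for Hessians it cannot. Our results are the following.

- We determine the optimal trade-off between $\rho$ and $L$ for every concave modulus and every dimension, with no logarithmic gap. The upper bound in Section III is a standard smoothing computation. Our main result is the matching lower bound in Section IV, which applies to all splittings, however they are computed.
- In Section V we show that the lower bound persists if $h$ is first replaced by a uniformly close surrogate. We also extend the trade-off to all derivatives of order at least two.
- In Section VI we show that the dimension factor appears in the actual iteration count of CR-ADMM.

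### A. Related Works

Randomized smoothing is a standard tool in optimization [2], [12]. Guan and So [4] and Lei et al. [8] recently used it to apply second-order methods to functions that have only a Lipschitz gradient. For example, averaging an $L$-smooth function over a ball of radius $R$ gives an $O(L\sqrt n/R)$-Lipschitz Hessian [4, Theorem 3.1]. These are guarantees for particular smoothing operators. Hölder Hessians can also be handled directly by regularized Newton methods [3].

For Lipschitz functions, Kornowski and Shamir [5] proved that oracle-efficient smoothing must lose essentially a factor $\sqrt n$. That obstruction is computational, since the regularization of Lasry and Lions [6] produces a Lipschitz gradient with dimension-free constants. The extension theorems of Wells [17] and Le Gruyer [7] are also dimension-free. Our lower bound concerns existence.

Nemirovskii and Semenov [10] showed that uniformly continuous functions on a Hilbert ball need not be uniform limits of functions with a uniformly continuous Hessian. Tsar'kov [15], [16] studied related smoothing problems, including lower bounds in finite dimension. In our problem the term $g$ may absorb a rough remainder. We therefore need a Hessian whose roughness is very small, but whose distance from all moderately Lipschitz matrix fields is large.

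The closest precedent for this is in Lipschitz extension theory. Quantifying a construction of Kalton, Mendel and Naor [9, Theorem 1.17] found a Lipschitz map on a net of the Euclidean ball whose extensions lose a factor of order $n^{1/4}$. Its target is a specially built space of dimension $5^n$. Here the map must take values in $n\times n$ matrices with the spectral norm, and it must be a Hessian. To our knowledge, the resulting trade-off has not been determined before. The truncation and chaining techniques used below are standard; see [14].

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. Matrices and tensors carry the Frobenius inner product, with norm $\|\cdot\|_F$. The closed ball of radius $r$ about the origin is $B_r$, and $e_1,\dots,e_n$ is the standard basis. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Constants $c,C>0$ are universal unless stated otherwise and may change between occurrences.

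We use two classical inequalities.

- **Khintchine.** If $w$ is uniform on $\{-1,1\}^n$, then $\|\langle w,v\rangle\|_q\le\sqrt q\,\|v\|$ for $q\ge1$. Also $\mathbb E\langle w,v\rangle^4\le3\|v\|^4$.
- **Bernstein** [1, Theorem 2.10]. Let $Y_k$ be independent, with $\sum_k\mathbb E|Y_k|^q\le\frac{q!}2Vb^{q-2}$ for all integers $q\ge2$. Then, for $s>0$, the probability that $|\sum_k(Y_k-\mathbb EY_k)|>\sqrt{2Vs}+bs$ is at most $2e^{-s}$.

### B. Definitions

**Definition 1.** *A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz. A $(\rho,L)$-splitting of $h$ is an identity $h=f+g$ in which $f$ is $\rho$-Hessian Lipschitz and $g$ is convex and $L$-smooth.*

**Definition 2.** *A modulus is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. It may be discontinuous at $0$.*

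Concavity and monotonicity give

$$\min\{1,t\}\,\omega(r)\le\omega(tr)\le\max\{1,t\}\,\omega(r).\tag{3}$$

**Definition 3.** *The class $\mathcal H_\omega$ consists of the functions $h\in C^1(\mathbb R^n)$ such that $h(\cdot+z)-h$ is $\omega(\|z\|)$-smooth for every $z$.*

For $h\in C^2$ this says that $\|\nabla^2h(x)-\nabla^2h(y)\|\le\omega(\|x-y\|)$. The definition also covers functions that are not twice differentiable everywhere. A difference of two convex $L$-smooth functions is $L$-smooth, so a function with a $(\rho,L)$-splitting belongs to $\mathcal H_\omega$ with $\omega(r)=L+\rho r$ for $r>0$.

## III. Problem Setup and Algorithm

In CR-ADMM the saddle curvature fixes a budget for $L$, and we would like $\rho$ to be as small as possible within that budget. The quantity of interest is therefore

$$\rho^*(L)=\sup_{h\in\mathcal H_\omega}\ \inf\{\rho:\ h\text{ has a }(\rho,L)\text{-splitting}\}.$$

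The following construction bounds it from above.

> **Algorithm 1** Gaussian Splitting
>
> 1. Given $h\in\mathcal H_\omega$ and $R>0$, set $\sigma=R/\sqrt n$.
> 2. Let $h_\sigma(x)=\mathbb E\,h(x+\sigma Z)$, where $Z\sim\mathcal N(0,I)$.
> 3. Return $f=h_\sigma-\frac{\omega(R)}2\|\cdot\|^2$ and $g=h-f$.

**Proposition 1.** *Algorithm 1 returns a $\big(2\omega(\sigma)/\sigma,\ 2\omega(R)\big)$-splitting.*

*Proof.* For $\|z\|\le1$ we have
$$\|\nabla h(x+z)-\nabla h(x)\|\le\|\nabla h(z)-\nabla h(0)\|+\omega(1)\|x\|.$$
Thus $h$ and $\nabla h$ grow polynomially, $h_\sigma$ is $C^\infty$, and we may differentiate under the expectation.

The function $h-h_\sigma=\mathbb E[h-h(\cdot+\sigma Z)]$ has smoothness constant at most $\mathbb E\,\omega(\sigma\|Z\|)\le\omega(R)$, by Jensen's inequality. Hence $g$ is convex and $2\omega(R)$-smooth.

Fix a unit vector $u$ and put $t=\langle Z,u\rangle$. Since $Z-tu$ is independent of $t$, Gaussian integration by parts gives
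$$\partial_uh_\sigma(x)=\sigma^{-1}\mathbb E\Big[t\big(h(x+\sigma Z)-h(x+\sigma Z-\sigma tu)\big)\Big].$$
By (3), this function has smoothness constant at most $\sigma^{-1}\mathbb E[|t|\,\omega(\sigma|t|)]\le2\omega(\sigma)/\sigma$. This bounds $\|\partial_u\nabla^2f\|$ for every unit $u$. □

## IV. Optimality Analysis

We first state the main result. We then construct the extremal function and analyze it in three lemmas.

**Theorem 1.** *There is a universal $c>0$ with the following property. For every $n\ge1$, every modulus $\omega$ and every $R>0$, there is a $C^\infty$ function $h\in\mathcal H_\omega$, supported in $B_{2R}$, such that every $(\rho,L)$-splitting of $h$ satisfies*

$$L\ge c\,\omega(R)\qquad\text{or}\qquad\rho\ge c\,\frac{\omega(\sigma)}\sigma,\qquad\text{where }\sigma=\frac R{\sqrt n}.$$

**Remark 1.** *Separable functions cannot exhibit the dimension factor. Applying Algorithm 1 to each coordinate splits them with the constants of dimension one.*

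Our example oscillates in many more than $n$ directions. Fix $N\ge n$ and vectors $w_1,\dots,w_N\in\{-1,1\}^n$. Put $\delta=\sqrt{n/N}$ and

$$F(x)=\frac\delta n\sum_{k=1}^N\big(\langle w_k,x\rangle-\sin\langle w_k,x\rangle\big),\qquad
H(x)=\nabla^2F(x)=\frac\delta n\sum_{k=1}^N\sin\langle w_k,x\rangle\,w_kw_k^T.\tag{4}$$

Note that $F$, $\nabla F$ and $H$ vanish at the origin. The modulus we aim for is

$$\omega_\delta(r)=r+\delta\min\{1,\sqrt n\,r\}.$$

Let $X$ be uniform on the sphere of radius $1/2$. Put $t_k=\langle w_k,X\rangle$, and let $X^k=X-2t_kw_k/n$ be the reflection of $X$ in $w_k^\perp$. Then

$$\mathbb E_X\,t_k^2=\frac14,\qquad\mathbb E_X\|X-X^k\|^2=\frac1n.\tag{5}$$

Define

$$\tau^2=\frac1n\mathbb E_X\|H(X)\|_F^2,\qquad D=\frac1N\sum_{k=1}^N\mathbb E_X\|H(X)-H(X^k)\|_F^2.$$

The quantity $D$ is needed only in Section V-A.

Lemmas 1 and 2 show that suitable random directions make $H$ both regular and large. Lemma 3 shows that $H$ is almost orthogonal to every field whose Lipschitz constant is much smaller than $\delta\sqrt n$.

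**Lemma 1.** *Let $w,w_1,\dots,w_N$ be independent and uniform on $\{-1,1\}^n$, and let $\mathcal D=B_2\times B_1\times B_1\subset\mathbb R^{3n}$. Suppose that $\varphi_\theta(w)$ is continuous in $\theta\in\mathcal D$, that $\varphi_0=0$, and that for all $\theta,\theta'$ and $q\ge1$,*

$$\|\varphi_\theta(w)-\varphi_{\theta'}(w)\|_q\le Kq\|\theta-\theta'\|,\qquad
\|\varphi_\theta(w)-\varphi_{\theta'}(w)\|_4\le K\delta\|\theta-\theta'\|.\tag{6}$$

*Then $S_\theta=\sum_k(\varphi_\theta(w_k)-\mathbb E\varphi_\theta(w))$ satisfies*
$$\mathbb P\Big(\sup_\theta|S_\theta|>CKn\lambda\Big)\le4e^{-\lambda}\qquad(\lambda\ge1).$$

*Proof.* Let $Y=\varphi_\theta(w)-\varphi_{\theta'}(w)$ and $d=K\|\theta-\theta'\|$. Then $\mathbb EY^2\le\delta^2d^2$. For integers $q\ge3$, Cauchy–Schwarz and $m^m\le e^mm!$ give
$$\mathbb E|Y|^q\le\|Y\|_4^2\,\|Y\|_{2q-4}^{q-2}\le\frac{q!}2\,\delta^2d^2(2ed)^{q-2}.$$
Apply Bernstein's inequality with $V=N\delta^2d^2=nd^2$ and $b=2ed$. For $s\ge n$ it yields

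$$\mathbb P\big(|S_\theta-S_{\theta'}|>7Ks\|\theta-\theta'\|\big)\le2e^{-s}.\tag{7}$$

The set $\mathcal D$ lies in the ball of radius $3$. Let $\mathcal D_0=\{0\}$. For $j\ge1$, choose a $3\cdot2^{-j}$-net $\mathcal D_j$ of $\mathcal D$ with at most $(1+2^{j+1})^{3n}\le e^{7nj}$ points. Link each point of $\mathcal D_j$ to a point of $\mathcal D_{j-1}$ within distance $6\cdot2^{-j}$, and apply (7) to that link with $s=8nj\lambda$.

The probability that some link fails is at most $\sum_{j\ge1}2e^{-j\lambda}\le4e^{-\lambda}$. If none fails, then at every net point
$$|S_\theta|\le CKn\lambda\sum_{j\ge1}j2^{-j}.$$
The nets have dense union, so continuity completes the proof. □

**Lemma 2.** *There is a universal $C_1$ such that, for all $N\ge n$, the vectors $w_k$ can be chosen with $\tau\ge1/4$, $D\le C_1$ and*

$$\|H(x)-H(y)\|\le C_1\,\omega_\delta(\|x-y\|)\qquad(x,y\in B_2).\tag{8}$$

*Proof.* Choose the $w_k$ independently and uniformly.

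*Step 1: the modulus.* Write $t^2=a(t)/\delta+b(t)$, where
$$a(t)=\min\{\delta t^2,1\},\qquad b(t)=\max\{t^2-1/\delta,0\}.$$
Since $\delta\le1$, away from the kinks we have

$$|a'(t)|\le2\min\{1,\delta|t|\},\qquad|b'(t)|\le2|t|\min\{1,\delta t^2\}.\tag{9}$$

For $\theta=(x,u,v)\in\mathcal D$, consider the two families
$$\varphi_\theta(w)=\cos\langle w,x\rangle\,\langle w,u\rangle\,a(\langle w,v\rangle),\qquad
\psi_\theta(w)=b(\langle w,v\rangle).$$
Along a segment in $\mathcal D$ with velocity $\dot\theta=(\dot x,\dot u,\dot v)$, and with $a,a',b'$ evaluated at $\langle w,v\rangle$,
$$|\dot\varphi|\le\big(|\langle w,\dot x\rangle\langle w,u\rangle|+|\langle w,\dot u\rangle|\big)|a|+|\langle w,u\rangle\langle w,\dot v\rangle|\,|a'|,\qquad
|\dot\psi|\le|\langle w,\dot v\rangle|\,|b'|.$$

We estimate these derivatives in two ways. Using $|a|\le1$ and the first entry of each minimum in (9), every term is bounded by a product of at most two linear forms in $w$. By the inequalities of Hölder and Khintchine, its $L^q$ norm is at most $Cq\|\dot\theta\|$. Using $|a|\le\delta t^2$ and the second entries instead, every term is bounded by $\delta$ times a product of at most four linear forms. Its $L^4$ norm is then at most $C\delta\|\dot\theta\|$. Integrating along the segment proves (6) for both families, with a universal $K$.

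The function $\varphi_\theta$ is odd in $w$, so it has mean zero. Also $b(t)\le\delta^2t^6$, so $N\mathbb E\psi_\theta\le Cn$. By Lemma 1, the variables
$$\Gamma_1=\frac1n\sup_\theta\Big|\sum_k\varphi_\theta(w_k)\Big|,\qquad
\Gamma_2=\frac1n\sup_\theta\sum_k\psi_\theta(w_k)$$
have universally bounded fourth moments.

Take distinct $x,y\in B_2$ and a unit vector $v$. Put $r=\|x-y\|$ and $u=(x-y)/r$. Then
$$v^T(H(x)-H(y))v=\frac1n\int_0^r\sum_k\varphi_{(y+su,u,v)}(w_k)\,ds
+\frac\delta n\sum_k\big(\sin\langle w_k,x\rangle-\sin\langle w_k,y\rangle\big)\,b(\langle w_k,v\rangle).$$
In absolute value, the first term is at most $\Gamma_1r$ and the second is at most $\delta\Gamma_2\min\{2,\sqrt n\,r\}$. Hence (8) holds with the random constant $\Gamma=\Gamma_1+2\Gamma_2$, and $\mathbb E\Gamma^4\le C$. Since $H(0)=0$ and $\|H\|_F\le\sqrt n\|H\|$, we also get $\tau\le\frac32\Gamma$.

*Step 2: the means of $\tau^2$ and $D$.* For fixed $x$, the summands of $H(x)$ are independent and centered, and $\|w_kw_k^T\|_F=n$. If $\|x\|=1/2$, the inequality $\sin^2t\ge t^2-t^4/3$ gives
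$$\frac1n\mathbb E\|H(x)\|_F^2=\mathbb E\sin^2\langle w,x\rangle\ge\frac14-\frac1{16}.$$
Thus $\mathbb E\tau^2\ge3/16$.

Next, condition on $X$ and $w_k$. The summands of $H(X)-H(X^k)$ with index $j\ne k$ are independent and centered, and the $k$-th is fixed. The conditional second moment is therefore at most
$$\frac1{Nn}\Big(Nn^2\|X-X^k\|^2+4n^2t_k^2\Big).$$
By (5), $\mathbb ED\le1+n/N\le2$.

*Step 3: selection.* Let $\mathcal E$ be the event that $\Gamma>C_1$ or $D>C_1$. Markov's inequality gives $\mathbb P(\mathcal E)\le C/C_1$. For a sufficiently large universal $C_1$,
$$\mathbb E[\tau^2\mathbf 1_{\mathcal E}]\le\tfrac94\big(\mathbb E\Gamma^4\big)^{1/2}\,\mathbb P(\mathcal E)^{1/2}\le\tfrac18.$$
Hence some outcome outside $\mathcal E$ has $\tau^2\ge1/16$. □

From now on, fix vectors $w_k$ as in Lemma 2. For a continuous matrix field $M$ on the sphere of radius $1/2$, define

$$J(M)=\frac1n\mathbb E\langle M(X),H(X)\rangle.$$

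In particular, $J(H)=\tau^2$.

**Lemma 3.** *We have $|J(M)|\le\tau\sup\|M\|$ and*

$$|J(M)|\le\frac1{4\delta}\Big(\frac1N\sum_k\mathbb E\|M(X)-M(X^k)\|^2\Big)^{1/2}.\tag{10}$$

*In particular, $|J(M)|\le\rho/(4\delta\sqrt n)$ if $M$ is $\rho$-Lipschitz.*

*Proof.* The first bound follows from Cauchy–Schwarz and $\|M\|_F\le\sqrt n\|M\|$. The reflection $X\mapsto X^k$ preserves the law of $X$ and changes the sign of $t_k$. Therefore
$$J(M)=\frac\delta{2n^2}\sum_k\mathbb E\Big[\sin t_k\cdot w_k^T\big(M(X)-M(X^k)\big)w_k\Big].$$
Since $\|w_k\|^2=n$ and $N=n/\delta^2$,
$$|J(M)|\le\frac1{2\delta}\cdot\frac1N\sum_k\mathbb E\big[|t_k|\,\|M(X)-M(X^k)\|\big].$$
Cauchy–Schwarz and (5) give the remaining claims. □

We now combine the lemmas.

*Proof of Theorem 1.* The substitutions $h(x)=R^2\omega(R)\tilde h(x/R)$ and $\tilde\omega(r)=\omega(Rr)/\omega(R)$ reduce the theorem to the case $R=\omega(R)=1$. Put $\kappa=\omega(n^{-1/2})\le1$, so that $\omega(\sigma)/\sigma=\kappa\sqrt n$.

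Let $\eta\in(0,1]$ be a universal constant. Any value works here, and Section V-A will require a small one. Take $N=\lceil n/(\eta\kappa)^2\rceil$, so that

$$\eta\kappa/2\le\delta\le\eta\kappa.\tag{11}$$

We first localize $F$. Fix a $C^\infty$ function $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The derivatives of $\chi(x)=\chi_0(\|x\|^2)$ of each fixed order have operator norms bounded independently of $n$. For $G=\chi F$,
$$\nabla^2G=\chi H+\nabla\chi\,\nabla F^T+\nabla F\,\nabla\chi^T+F\,\nabla^2\chi.$$
By (8) and the vanishing at the origin, $H$, $\nabla F$ and $F$ are universally bounded on $B_2$. On that ball, all four terms are therefore bounded, the last three are $C$-Lipschitz, and the first has modulus $C\omega_\delta$. Moreover, $\nabla^2G$ vanishes on the boundary of $B_2$ and outside it. Projecting $x$ and $y$ onto $B_2$, we obtain a universal $C_2$, independent of $\eta$, with

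$$\|\nabla^2G(x)-\nabla^2G(y)\|\le C_2\min\{1,\omega_\delta(\|x-y\|)\}\qquad(x,y\in\mathbb R^n).\tag{12}$$

By (3), $\omega(r)\ge\min\{1,r\}$ and $\omega(r)\ge\kappa\min\{1,\sqrt n\,r\}$. Hence $\min\{1,\omega_\delta\}\le2\omega$, and $h=G/(2C_2)$ belongs to $\mathcal H_\omega$.

Now let $G=f+g$ be any $(\rho,L)$-splitting. Then $g=G-f$ is $C^2$, with $\|\nabla^2g\|\le L$. Since $\nabla^2G=H$ on the sphere of radius $1/2$, Lemma 3 gives
$$\tau^2=J(\nabla^2f)+J(\nabla^2g)\le\frac\rho{4\delta\sqrt n}+\tau L.$$
As $\tau\ge1/4$, either $L\ge1/8$ or $\rho\ge\delta\sqrt n/8$. Dividing by $2C_2$ and using (11) proves the theorem. □

We can now answer the question of Section I.

**Corollary 1.** *Let $\ell,\rho_0>0$.*

*(a) Let $\omega(r)=\ell+\rho_0r$ for $r>0$. The infimum of those $K$ for which every $h\in\mathcal H_\omega$ has a $(K\rho_0,K\ell)$-splitting is $\Theta(n^{1/4})$.*

*(b) For the same modulus and every $L\ge4\ell$,*
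$$\rho^*(L)=\Theta\Big(\rho_0\Big(1+\frac{\ell\sqrt n}L\Big)\Big).$$

*(c) For $\omega(r)=\ell r^\nu$ with $0<\nu<1$, and every $L>0$,*
$$\rho^*(L)=\Theta\big(n^{(1-\nu)/2}\,\ell^{1/\nu}L^{1-1/\nu}\big).$$

*The implied constants are universal in (a) and (b), and depend only on $\nu$ in (c).*

*Proof.* For (a), use $R=n^{1/4}\ell/\rho_0$ in both Proposition 1 and Theorem 1. Then $\omega(R)=(1+n^{1/4})\ell$ and $\omega(\sigma)/\sigma=(1+n^{1/4})\rho_0$. For (b), use $R=L/(4\rho_0)$ in the proposition and $R=L/(c\rho_0)$ in the theorem. For (c), use $R=(L/(2\ell))^{1/\nu}$ and $R=(2L/(c\ell))^{1/\nu}$, respectively. □

Suppose, for instance, that $\zeta\ge12\ell$. By (b), the requirement $2L<\zeta$ of [13] can always be met. It can be met throughout the class with $\rho=O(\rho_0)$ exactly when $\ell=O(\zeta/\sqrt n)$.

## V. Variants of the Splitting Problem

One might try to avoid Theorem 1 by modifying the objective, or by working with derivatives of another order. This section treats both possibilities. As before, $\sigma=R/\sqrt n$.

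### A. Uniform Approximation of $h$

In [13, Section V-C], part of the objective is replaced by a uniformly close surrogate. The next theorem determines how large the error must be before such a replacement improves the splitting.

**Theorem 2.** *The function $h$ in Theorem 1 can be chosen so that, whenever $\tilde h$ has a $(\rho,L)$-splitting and $\sup|h-\tilde h|\le\varepsilon$,*

$$\frac L{\omega(R)}+\frac{\rho\,\sigma}{\omega(\sigma)}+\frac\varepsilon{R^2\omega(R)}\ge c.$$

*Conversely, every $h\in\mathcal H_\omega$ is within uniform distance $R^2\omega(R)/2$ of a $(6\omega(\sigma)/\sigma)$-Hessian Lipschitz function.*

*Proof.* Keep the normalization and the function $G$ from the proof of Theorem 1. Suppose that $|G-f-g|\le\varepsilon$, with $f$ and $g$ as in Definition 1. Convolving $g$ with a narrow Gaussian preserves convexity and $L$-smoothness, and changes $g$ by an arbitrarily small uniform amount. We may thus assume $g\in C^2$.

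We replace $J$ by a test that uses only function values. Let $\xi,\xi'\sim\mathcal N(0,I/n)$ be independent of each other and of $X$. For a constant $r\in(0,1]$ and $s\in[0,1]$, put
$$Y_s(x)=x+r\sqrt s\,(I+H(x))\xi+r\sqrt{1-s}\,(I-H(x))\xi'.$$
For $u\in\{G,f,g\}$, define
$$M_u(x)=\int_0^1\mathbb E\,\nabla^2u(Y_s(x))\,ds.$$
The Gaussian vector $Y_s(x)$ has mean $x$, and its covariance has derivative $4r^2H(x)/n$ in $s$. Gaussian integration by parts therefore gives
$$\mathbb E\,u(Y_1(X))-\mathbb E\,u(Y_0(X))=2r^2J(M_u).$$
This is justified because each Hessian grows at most linearly. It follows that

$$J(M_G)\le J(M_f)+J(M_g)+\varepsilon/r^2.\tag{13}$$

We estimate the three pairings. For $\|x\|=1/2$, inequality (12) gives $\|H(x)\|\le C_2$, and then
$$\|M_G(x)-H(x)\|\le C_2\big(\delta+r(1+C_2)\big).$$
Fix the universal constants $\eta$ and $r$ so small that the right side is at most $1/8$. By Lemma 3,
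$$J(M_G)\ge\tau^2-\tau/8\ge1/32,\qquad J(M_g)\le\tau L\le C_2L.$$

For $f$, note that $\sqrt s\,\xi-\sqrt{1-s}\,\xi'\sim\mathcal N(0,I/n)$. Hence
$$\|M_f(x)-M_f(y)\|\le\rho\Big(\|x-y\|+\frac r{\sqrt n}\|H(x)-H(y)\|_F\Big).$$
By (5), (10) and $D\le C_1$,
$$J(M_f)\le\frac{\rho\,(1+\sqrt{C_1})}{4\delta\sqrt n}.$$
Substituting into (13) and using (11) gives $L+\rho/(\kappa\sqrt n)+\varepsilon\ge c$. Rescaling proves the first claim.

For the converse, take $f=2h_\sigma-h_{\sqrt2\sigma}$. Proposition 1 and (3) bound its Hessian Lipschitz constant by $6\omega(\sigma)/\sigma$. Let $Z,Z'$ be independent standard Gaussian vectors, and put $u_Z=h(\cdot+\sigma Z)-h$. Then
$$h(x)-f(x)=\mathbb E\big[u_Z(x+\sigma Z')-u_Z(x)\big].$$
The function $u_Z$ is $\omega(\sigma\|Z\|)$-smooth, $Z'$ is centered, and $\mathbb E\|\sigma Z'\|^2=R^2$. So the absolute value is at most $R^2\omega(R)/2$. □

### B. Derivatives of Other Orders

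Tensor methods lead to the same question for higher derivatives. The answer changes exactly once, between orders one and two.

**Theorem 3.** *Fix an integer $p\ge1$, a modulus $\omega$ and $R>0$. Consider the functions $h\in C^p(\mathbb R^n)$ with $\|\nabla^ph(x)-\nabla^ph(y)\|\le\omega(\|x-y\|)$.*

*(a) If $p=1$, every such $h$ admits a $(C\omega(R)/R)$-smooth $f$ with $\sup\|\nabla(h-f)\|\le C\omega(R)$.*

*(b) If $p\ge2$, every such $h$ admits an $f$ with $\sup\|\nabla^p(h-f)\|\le\omega(R)$ and $\operatorname{Lip}(\nabla^pf)\le2\omega(\sigma)/\sigma$. Conversely, for some such $h$, every $f\in C^p$ satisfies*
$$\sup\|\nabla^p(h-f)\|\ge c_p\,\omega(R)\qquad\text{or}\qquad\operatorname{Lip}(\nabla^pf)\ge c_p\,\frac{\omega(\sigma)}\sigma,$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Part (a) is a direct consequence of the following extension theorem [7], [17]. Suppose that for all $x,y$ in a set $E$,
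$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le K\|x-y\|^2,\qquad\|\nabla h(x)-\nabla h(y)\|\le K\|x-y\|.$$
Then some $CK$-smooth $f$ on $\mathbb R^n$ has the same values and gradients as $h$ on $E$. By (3), this applies to a maximal $R$-separated set $E$ with $K=\omega(R)/R$. Every point lies within $R$ of $E$, so $\|\nabla(h-f)\|\le\omega(R)+CKR$.

For the upper bound in (b), take $f=h_\sigma$ and apply the two expectation formulas in the proof of Proposition 1 to $\nabla^ph$.

For the lower bound, normalize as in Theorem 1 and allow constants to depend on $p$. Put
$$N=\lceil n^{p-1}/\kappa^2\rceil,\qquad\delta=\sqrt{n/N},\qquad\bar\delta=n^{(p-2)/2}\delta\in[\kappa/2,\kappa].$$
In (4), replace $t-\sin t$ by the $p$-fold integral of $\sin$ from $0$. Then
$$H(x)=\nabla^pF(x)=\frac\delta n\sum_k\sin\langle w_k,x\rangle\,w_k^{\otimes p}.$$

Let $a(t)$ be $\delta t^p$ clipped to $[-1,1]$, and let $b(t)=\max\{t^2-\delta^{-2/p},0\}$. We have
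$$|a|\le\min\{1,\delta|t|^p\},\quad|a'|\le p\min\{1,\delta|t|^{p-1}\},\quad|b'|\le2|t|\min\{1,\delta|t|^p\},\quad b\le\delta^2|t|^{2p+2}.$$
Thus Step 1 of Lemma 2 again verifies (6) and bounds the fourth moments of $\Gamma_1$ and $\Gamma_2$. Because $p\ge2$, convexity of $s\mapsto s^{p/2}$ gives
$$|t^p-a(t)/\delta|\le\tfrac p2\,n^{(p-2)/2}\,b(t)\qquad(|t|\le\sqrt n).$$
For unit $v$ and $x,y\in B_2$ at distance $r$, the decomposition in that step now gives
$$|(H(x)-H(y))[v,\dots,v]|\le\Gamma_1r+\tfrac p2\,\bar\delta\,\Gamma_2\min\{2,\sqrt n\,r\}.$$
By polarization, $H$ has modulus $\Gamma\omega_{\bar\delta}$ on $B_2$, where $\mathbb E\Gamma^4\le C$.

Define $J(M)=n^{1-p}\,\mathbb E_X\langle M(X),H(X)\rangle$ and $\tau^2=J(H)$. Fixing all but one index of a tensor shows that $\|M\|_F\le n^{(p-1)/2}\|M\|$. Hence $\tau\le\frac32\Gamma$ and $|J(M)|\le\tau\sup\|M\|$. Since $\|w_k^{\otimes p}\|_F^2=n^p$, Step 2 again gives $\mathbb E\tau^2\ge3/16$. Step 3, without $D$, selects vectors with $\Gamma\le C$ and $\tau\ge1/4$.

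If $M$ is $\rho$-Lipschitz, the reflection argument of Lemma 3 gives
$$|J(M)|\le n^{1-p}\cdot\frac\delta n\cdot Nn^{p/2}\cdot\frac\rho{4\sqrt n}=\frac\rho{4\bar\delta\sqrt n}.$$

Finally, by the Leibniz rule, $\nabla^p(\chi F)-\chi H$ is bounded and $C$-Lipschitz on $B_2$. As in Theorem 1, a constant multiple of $G=\chi F$ is therefore in the required class. For every $f\in C^p$,
$$\tau^2\le\tau\sup\|\nabla^p(G-f)\|+\frac{\operatorname{Lip}(\nabla^pf)}{4\bar\delta\sqrt n},$$
which proves the lower bound. □

## VI. Consequences for CR-ADMM

We now show that the cost of splitting affects the iterates themselves. Given a $(\rho,L)$-splitting and $\beta>0$, let
$$\mathcal L_\beta(x,y,\gamma)=f(x)+g(y)+\langle\gamma,x-y\rangle+\tfrac\beta2\|x-y\|^2.$$
With $v_t=\nabla f(x_t)+\gamma_t+\beta(x_t-y_t)$, an iteration of CR-ADMM [13] is

$$\begin{aligned}
s_t&\in\arg\min_s\ \langle v_t,s\rangle+\tfrac12\langle(\nabla^2f(x_t)+\beta I)s,s\rangle+\tfrac\rho6\|s\|^3,\qquad x_{t+1}=x_t+s_t,\\
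y_{t+1}&=\arg\min_y\mathcal L_\beta(x_{t+1},y,\gamma_t),\qquad\gamma_{t+1}=\gamma_t+\beta(x_{t+1}-y_{t+1}).
\end{aligned}$$

We initialize $y_0=x_0$ and $\gamma_0=\nabla g(x_0)$. Then $\gamma_t=\nabla g(y_t)$ for all $t$, and $\mathcal L_t=\mathcal L_\beta(x_t,y_t,\gamma_t)$ starts at $h(x_0)$. Inequalities (7) and (8) of [13] state that

$$\mathcal L_t\ge h(x_t)+\tfrac{\beta-L}2\|x_t-y_t\|^2,\tag{14}$$

$$\mathcal L_t-\mathcal L_{t+1}\ge\tfrac\rho{12}\|s_t\|^3+\Big(\tfrac{\beta-L}2-\tfrac{L^2}\beta\Big)\|y_{t+1}-y_t\|^2.\tag{15}$$

If $h$ has a single saddle point, with least Hessian eigenvalue $-1$, the parameter condition of [13, Theorem 1] becomes $2L<\beta<1$. We call such a choice of splitting and penalty *admissible*.

**Theorem 4.** *Fix $0\le\nu<1$ and $0<\ell\le1/16$, and let $\omega(r)=3r+\ell r^\nu$ for $r>0$. For every $n\ge2$ there are a coercive $C^\infty$ function $h\in\mathcal H_\omega$ and a point $x_0$ with the following properties.*

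*(a) The stationary points of $h$ are two global minima and one saddle point, whose least Hessian eigenvalue is $-1$. Both $L_h=\sup\|\nabla^2h\|$ and $\Delta=h(x_0)-\min h$ are $O(1)$.*

*(b) The number of CR-ADMM iterations needed to reach $\|\nabla h(x_t)\|\le1$, minimized over all admissible choices, is $\Theta(n^{(1-\nu)/4})$.*

*The implied constants depend only on $\nu$ and $\ell$.*

*Proof.* Apply Theorem 1 with $\omega_0(r)=r+\ell r^\nu$ and $R=1/c$, and call the resulting function $\phi$. Every $(\rho,L)$-splitting of $\phi$ with $L<1$ has $\rho=\Omega(n^{(1-\nu)/2})$. Since $\phi$ is supported in $B_{2R}$,
$$\|\nabla^2\phi\|\le\omega_0(2R),\qquad\|\nabla\phi\|\le A:=2R\,\omega_0(2R).$$
Define
$$h(x)=\tfrac12\|x\|^2+2\cos\langle e_1,x\rangle+\phi\big(x-(2R+A+2)e_2\big),\qquad x_0=4e_1.$$
The sum of the first two terms is $2$-Hessian Lipschitz, so $h\in\mathcal H_\omega$. The bounds on $\phi$ give $L_h,\Delta=O(1)$.

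On the support of the last term, $\partial_2h\ge2$. Elsewhere, $\nabla h(x)=x-2\sin\langle e_1,x\rangle\,e_1$. Thus $\|\nabla h(x)\|\le1$ forces $\|x\|\le3$. The stationary points are $0$ and $\pm s^*e_1$, where $s^*$ is the positive root of $s=2\sin s$. The Hessian at $0$ is $I-2e_1e_1^T$. The other two points have equal values, so by coercivity both are global minima. This proves (a).

*Lower bound.* A $(\rho,L)$-splitting of $h$ gives a $(\rho+2,L)$-splitting of $\phi$. For large $n$, every admissible choice therefore has $\rho=\Omega(n^{(1-\nu)/2})$.

By (15), $\mathcal L_t$ is nonincreasing. Then (14) gives $h(x_t)\le h(x_0)$ and $\beta\|x_t-y_t\|^2\le4\Delta$. Consequently,
$$\|v_t\|\le\|\nabla h(x_t)\|+(L+\beta)\|x_t-y_t\|\le\sqrt{2L_h\Delta}+3\sqrt\Delta.$$
Also $\nabla^2f+\beta I\succeq\nabla^2h\succeq-L_hI$. Comparing $s_t$ with $s=0$ in the cubic model gives
$$\tfrac\rho6\|s_t\|^2\le\|v_t\|+\tfrac{L_h}2\|s_t\|,$$
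so $\|s_t\|=O(\rho^{-1/2})$. The iterates must travel a distance of at least $1$ to enter $B_3$, which takes $\Omega(n^{(1-\nu)/4})$ iterations.

*Upper bound.* Split the last term of $h$ by Algorithm 1 with modulus $\omega_0$ and radius $1/16$, and add the first two terms to $f$. This allows $L=1/4$ and $2\le\rho=O(n^{(1-\nu)/2})$. Take $\beta=3/4$. By (14) and (15), for every $T$ there is a $t<T$ with
$$\tfrac\rho{12}\|s_t\|^3+\tfrac16\|y_{t+1}-y_t\|^2\le\Delta/T.$$
Stationarity of the cubic step and Taylor's theorem give
$$\|\nabla f(x_{t+1})+\gamma_{t+1}+\beta(y_{t+1}-y_t)\|\le\rho\|s_t\|^2.$$
Moreover,
$$\|\nabla g(x_{t+1})-\gamma_{t+1}\|\le L\|x_{t+1}-y_{t+1}\|\le\tfrac{L^2}\beta\|y_{t+1}-y_t\|.$$
Combining these bounds,
$$\|\nabla h(x_{t+1})\|\le\rho^{1/3}(12\Delta/T)^{2/3}+(6\Delta/T)^{1/2}.$$
The right side is at most $1$ for some $T=O(\sqrt\rho)$. □

The same objectives are easy without splitting. Fix a tolerance $\epsilon\in(0,1]$. If $\|\nabla h\|>\epsilon$, a gradient step decreases $h$ by at least $\epsilon^2/(2L_h)$. If $\lambda_{\min}(\nabla^2h)\le-1/2$, move a distance $1/16$ along a least eigenvector, with the sign that makes the initial slope nonpositive. Since $\omega(1/16)\le1/4$, this decreases $h$ by at least $2^{-11}$. So after $O(\epsilon^{-2})$ steps, independently of $n$, we reach a point with $\|\nabla h\|\le\epsilon$ and $\lambda_{\min}(\nabla^2h)>-1/2$. For small $\epsilon$, such a point is near a global minimum.

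**Remark 2.** *Theorem 4 concerns CR-ADMM as formulated in [13], with a global Hessian Lipschitz constant in the cubic term and parameters in the range covered by its guarantee. It makes no claim about variants that adapt $\rho$ or the splitting along the trajectory.*

## VII. Conclusion

We determined, up to universal constants, how well a function with a prescribed Hessian modulus can be split into a Hessian-Lipschitz part and a smooth convex part. Gaussian smoothing is optimal for every modulus, dimension and scale. In particular, the structural assumption behind CR-ADMM is stronger than the intrinsic inequality (2) by a factor of order exactly $n^{1/4}$, and the cost of splitting can appear in the method's iteration count. Our extremal functions use random directions, and finding an explicit construction remains open.
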